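# Sensor Selection under Bounded Modal Overlap: The Optimal Accuracy Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system with $n$ states and an arbitrary pool of sensors, we ask how many reweighted sensors are needed to reproduce the observability Gramian within a factor $1\pm\epsilon$. The best known worst-case bound is of order $n\min\{\epsilon^{-2},n\}$. We show that the dynamics can lower the exponent of $\epsilon$. The relevant parameter is the modal overlap $\mu\in[1,n]$, which depends only on the eigenvalues of the system. We make three contributions. First, for every stable system, a deterministic algorithm approximates the infinite-horizon Gramian with $O(n(\mu/\epsilon)^{2/3})$ sensors. Neither normality nor diagonalizability is assumed. Second, we prove a matching lower bound: over stable systems with overlap at most $\mu$, where $2\le\mu\le n$, the worst-case number of sensors is $\Theta(n\min\{(\mu/\epsilon)^{2/3},\epsilon^{-2},n\})$. Third, we extend the upper bound to all finite horizons above an explicit threshold. We also obtain $O(n\epsilon^{-2/3})$ for undamped systems whose frequencies are separated by a large enough multiple of the reciprocal horizon.

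## 1 Introduction

A large system may offer far more candidate sensors than can be installed. Bopardikar [1] proposed to judge a weighted subset against the whole pool, by requiring the two observability Gramians to agree within a factor $1\pm\epsilon$ in the positive semidefinite order. The randomized algorithm of [1] achieves this with a number of samples proportional to $\epsilon^{-2}$. Without dynamics, no method can improve that exponent in general. This paper asks whether the same is true with dynamics. For stable systems whose resonances have bounded overlap, the optimal exponent turns out to be $2/3$.

### 1.1 Related work

Reference [1] samples sensor $k$ in proportion to a score $\gamma_k$ and needs $O(\epsilon^{-2}(\sum_k\gamma_k)\log n)$ samples, where $1\le\sum_k\gamma_k\le n$. Its analysis treats the single-sensor Gramians as arbitrary positive semidefinite matrices. Reference [2] shows that any sum of rank-one positive semidefinite matrices can be sparsified to $O(n/\epsilon^2)$ terms, and reference [3] removes the rank restriction. Reference [4] derives the same bound from discrepancy theory. Reference [5], building on [6], turns that argument into a deterministic walk. Reference [7] gives instance-dependent bounds, which retain the factor $\epsilon^{-2}$. A factor $\epsilon^{-1}$ is known for graphs under weaker notions of approximation [8].

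In control, reference [9] applies sparsification to schedules whose weights change at every time step; see also the survey [10]. Reference [11] approximates Gramians by choosing observation times. In the present paper, as in [1], each sensor has one weight for all time. Rational functions have been used to bound the singular values of an individual Gramian [12]. We use them to bound the singular values of the linear map from sensor weights to Gramians. We are not aware of earlier work on the optimal dependence on $\epsilon$ in the presence of dynamics.

### 1.2 Contributions

First, we prove that $O(n(\mu/\epsilon)^{2/3})$ sensors suffice for the infinite-horizon Gramian of any stable system with modal overlap $\mu$. For example, when $\mu$ is bounded and $\epsilon=n^{-1/2}$, the worst-case bound drops from order $n^2$ to order $n^{4/3}$. The algorithm is the walk of [5] with a different regularization parameter. The new ingredient is a singular value estimate for Gramians, Proposition 3.1.

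Second, we construct systems that attain this bound, up to an absolute constant, whenever $2\le\mu\le n$ and the bound is below the classical ones. This determines the worst-case number of sensors jointly in $n$, $\mu$ and $\epsilon$.

Third, we show that one selection of the same order of size serves all sufficiently long finite horizons of a stable system. The exponent $2/3$ also holds, and is optimal, for undamped systems whose frequencies are resolved by the horizon.

The proof of Proposition 3.1 splits the Gramian by a tree of filters adapted to the system. It borrows three classical ideas: the allpass decomposition of Butterworth filters [13], adaptive partitions as a tool for estimating widths and singular values [14], and the randomly placed cut used in geometric separator theorems [15].

### 1.3 Organization of this paper

Section 2 defines the modal overlap and states the problem. Section 3 gives the algorithm and the main results. Section 4 treats finite horizons and undamped systems, and Section 5 lists open questions. All longer proofs are in the appendix.

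## 2 Problem Formulation and Background

A prime denotes the transpose and a star the conjugate transpose, so $A^T$ is a power of $A$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The letter $K$ denotes an absolute positive constant that may change between occurrences.

### 2.1 Model

Consider the observable system
$$x_{t+1}=Ax_t,\qquad y_t=Cx_t,$$
where $A\in\mathbb R^{n\times n}$ and the rows $c_1,\dots,c_m$ of $C\in\mathbb R^{m\times n}$ are the sensors. Noise is omitted because it does not enter the Gramian. We call $A$ *stable* if its spectral radius $\rho(A)$ is less than one.

A *selection* is a vector of weights $s\in[0,\infty)^m$. It *uses* the sensors with $s_k>0$, and its Gramian at horizon $T$ is
$$W_T(s):=\sum_{t=0}^{T-1}(A')^tC'\operatorname{diag}(s)\,CA^t .$$
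Write $W_T:=W_T(\mathbf 1)$. The selection is *$\epsilon$-accurate at horizon $T$* if
$$(1-\epsilon)W_T\preceq W_T(s)\preceq(1+\epsilon)W_T. \tag{1}$$
This controls every metric considered in [1].

For stable $A$ we allow $T=\infty$ and then drop the subscript. In that case $W(s)=\sum_ks_kW^{(k)}$, where $W^{(k)}:=\sum_{t\ge0}(A')^tc_k'c_kA^t$. The scores of [1] are $\gamma_k:=\lambda_{\max}(W^{-1}W^{(k)})$.

### 2.2 Modal overlap

Let $A$ be stable, with eigenvalues $\lambda_1,\dots,\lambda_n$ listed with algebraic multiplicity. For $|z|<1$, put $b_z(\zeta):=(\zeta-z)/(1-\bar z\zeta)$. The *modal overlap* of $A$ is
$$\mu(A):=\sup_{|z|<1}\sum_{j=1}^n\bigl(1-|b_z(\lambda_j)|^2\bigr)=\sup_{|z|<1}\sum_{j=1}^n\frac{(1-|z|^2)(1-|\lambda_j|^2)}{|1-\bar z\lambda_j|^2}. \tag{2}$$
In function theory this is the Carleson constant of the eigenvalues [16]. It is invariant under similarity and satisfies $1\le\mu(A)\le n$. For modes with equal damping, it counts, up to constants, the largest number of resonances within one linewidth.

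The static case $A=0$ has $\mu(A)=n$. The overlap is bounded independently of $n$ for equally damped oscillators whose frequency spacing is at least their damping (Appendix A.4). It is also bounded for separated time scales such as $\lambda_j=1-2^{-j}$.

### Problem Statement

Let $q^\star(n,\mu,\epsilon)$ be the least $q$ with the following property: every observable pair $(A,C)$, with $A$ stable of order $n$ and $\mu(A)\le\mu$, has a selection that uses at most $q$ sensors and is $\epsilon$-accurate at $T=\infty$. The size $m$ of the pool is unrestricted. Our goal is to determine $q^\star$ up to absolute constants.

Two bounds follow from ignoring the dynamics. By [2], there are weights with $O(n/\epsilon^2)$ nonzero entries such that $(1-\epsilon)C'C\preceq C'\operatorname{diag}(s)C\preceq(1+\epsilon)C'C$. By Carathéodory's theorem, $n(n+1)/2$ sensors reproduce $C'C$ exactly. Either choice gives (1) at every horizon, so
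$$q^\star(n,\mu,\epsilon)\le Kn\min\{\epsilon^{-2},n\}. \tag{3}$$

## 3 Deterministic Algorithm and Main Results

Throughout this section, $A$ is stable.

### 3.1 The Algorithm

The algorithm works in rounds, each of which discards at least a quarter of the remaining sensors. Suppose the current selection $s$ uses $\ell$ sensors. For these sensors and for $\xi\in\mathbb R^\ell$, define
$$M_k:=s_kW(s)^{-1/2}W^{(k)}W(s)^{-1/2},\qquad M(\xi):=\sum_k\xi_kM_k. \tag{4}$$
Replacing each $s_k$ by $(1+\xi_k)s_k$ causes a relative error $\|M(\xi)\|$. As in [5], this error is controlled through the potential
$$\Psi(\xi):=\min_{u>\|M(\xi)\|}\bigl\{u+\eta^2\operatorname{Tr}(R_++R_-)\bigr\},\qquad R_\pm:=(uI\mp M(\xi))^{-1}. \tag{5}$$

**Algorithm 1 (Deterministic Sensor Selection).**

1. **Input:** the matrices $W^{(k)}$, a budget $q$ and a parameter $\mu$. Set $s:=\mathbf 1$.
2. Let $\ell$ be the number of sensors used by $s$. If $\ell\le q$, **output** $s$ and stop.
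3. Form the matrices (4). Set $\eta:=\mu n\ell^{-3/2}$ and $\xi:=0$.
4. While fewer than $\ell/2$ entries of $\xi$ equal $\pm1$:
   - Compute $R_\pm$ at the minimizing $u$ in (5).
   - Choose a unit vector $h\in\mathbb R^\ell$ that minimizes $\Omega(h):=\sum_\pm\|R_\pm M(h)R_\pm^{1/2}\|_F^2$, subject to $h_k=0$ whenever $|\xi_k|=1$ and to
   $$h'\xi=0,\qquad \operatorname{Tr}\bigl((R_+^2-R_-^2)M(h)\bigr)=0,\qquad \sum_kh_ks_k\gamma_k=0. \tag{6}$$
   - Replace $\xi$ by $\xi+\tau h$, with the largest $\tau\le\eta/2$ that keeps $\xi$ in $[-1,1]^\ell$.
5. If $\xi$ has more entries equal to $+1$ than to $-1$, replace it by $-\xi$. Set $s_k:=(1+\xi_k)s_k$ and return to step 2.

The accuracy depends on how small $\Omega(h)$ can be made. The following estimate answers this, and it is the only place where the analysis of the algorithm uses the dynamics.

**Proposition 3.1 (Singular values of the weight-to-Gramian map).** *Let $A$ be stable, and let $C$ have $\ell$ rows whose infinite-horizon Gramians $M_1,\dots,M_\ell$ sum to $I$. Let $\mu\ge\min\{\mu(A),\sum_k\|M_k\|\}$. For $n\times n$ matrices $P$ and $Q$, define*
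$$\mathcal T:(\mathbb C^\ell,\|\cdot\|)\to(\mathbb C^{n\times n},\|\cdot\|_F),\qquad \mathcal Th:=P^*\Bigl(\sum_kh_kM_k\Bigr)Q.$$
*Then, for every $j\ge1$,*
$$\sigma_j(\mathcal T)\le K\,\frac{\mu n}{j^2}\,\|P\|_F\|Q\|_F .$$

For arbitrary positive semidefinite matrices summing to $I$, the corresponding bound is $\|P\|_F\|Q\|_F/j$, which leads to $n/\epsilon^2$ sensors. The proposition gains a power of $j$ beyond $j\approx\mu n$.

### 3.2 Main results: Sensor Complexity Bounds

**Theorem 3.2 (Sufficient number of sensors).** *Let $(A,C)$ be observable with $A$ stable. Let $\epsilon\in(0,1)$ and $\mu\ge\min\{\mu(A),2\sum_k\gamma_k\}$. If*
$$q\ge Kn\,(\mu/\epsilon)^{2/3},$$
*then Algorithm 1 returns a selection that uses at most $q$ sensors and is $\epsilon$-accurate at $T=\infty$. It makes $O(m^4)$ passes through the loop in step 4.*

Each pass requires a scalar convex minimization and linear algebra on matrices of order at most $\max\{m,n\}$. The filters used to prove Proposition 3.1 are never computed.

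The next result applies to every selection method and every horizon.

**Theorem 3.3 (Necessary number of sensors).** *Let $2\le\mu\le n$ and $\epsilon\in(0,1)$. There is an observable pair $(A,C)$, with $A$ stable of order $n$ and $\mu(A)\le\mu$, such that any selection that is $\epsilon$-accurate at some horizon $1\le T\le\infty$ uses at least*
$$K^{-1}n\min\{(\mu/\epsilon)^{2/3},\epsilon^{-2},n\}$$
*sensors.*

Combining the two theorems with (3) solves the problem of Section 2.

**Corollary 3.4 (Worst-case complexity).** *For $2\le\mu\le n$ and $\epsilon\in(0,1)$, up to absolute constants,*
$$q^\star(n,\mu,\epsilon)\asymp\begin{cases}n/\epsilon^2, & \epsilon\ge\mu^{-1/2},\\ n(\mu/\epsilon)^{2/3}, & \mu n^{-3/2}\le\epsilon\le\mu^{-1/2},\\ n^2, & \epsilon\le\mu n^{-3/2}.\end{cases}$$

**Remark 3.5 (Origin of the exponent).** The following heuristic is not used in the proofs. With $nL$ sensors, there are enough free weights to match exactly the coupling of each mode to its $L$ nearest neighbours in frequency. Summation over time attenuates the remaining couplings by a factor $\mu/L$. Generic sparsification contributes a further factor $L^{-1/2}$. Hence $\epsilon\approx\mu L^{-3/2}$.

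**Remark 3.6 (Comparison with sampling).** Corollary 3.4 concerns the worst pool. For a particular pool with $\sum_k\gamma_k\ll n$ and moderate $\epsilon$, the bound of [1] can be smaller than that of Theorem 3.2. The option $\mu=2\sum_k\gamma_k$ lets Theorem 3.2 benefit from such pools even when the eigenvalues are clustered. We do not claim that the dependence on $\sum_k\gamma_k$ is optimal.

## 4 Applications: Finite Horizons and Undamped Systems

We now return to the finite horizons of [1] and no longer require stability. The method is to run Algorithm 1 on a damped copy of the system.

**Theorem 4.1 (One selection for all long horizons).** *Let $(A,C)$ be observable, and let $\alpha\in(0,1]$ be such that $\alpha A$ is stable. Put*
$$\mu:=\mu(\alpha A),\qquad T_0:=\Bigl\lceil\frac{4\mu}{1-\alpha\rho(A)}\Bigr\rceil .$$
*For each $\epsilon\in(0,1)$, there is a selection that uses at most $Kn(\alpha^{-2T_0}\mu/\epsilon)^{2/3}$ sensors and is $\epsilon$-accurate at every finite horizon $T\ge T_0$.*

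For stable $A$, take $\alpha=1$. Then $Kn(\mu(A)/\epsilon)^{2/3}$ sensors serve every horizon $T\ge4\mu(A)/(1-\rho(A))$. For undamped systems, we choose the added damping equal to the frequency resolution.

**Corollary 4.2 (Undamped systems).** *Let $(A,C)$ be observable, and suppose that all eigenvalues of $A$ lie on the unit circle. Suppose that every arc of length $\Delta\in(0,1/2]$ contains at most $d$ of them, counted with multiplicity. For each $\epsilon\in(0,1)$, there is a selection that uses at most $e^{Kd}\,n\epsilon^{-2/3}$ sensors and is $\epsilon$-accurate at every finite horizon $T\ge Kd/\Delta$.*

**Remark 4.3 (Optimality without damping).** Let $A$ be the cyclic shift of even order $n$, so that $d=1$ for $\Delta=1/n$. Let $T$ be an odd multiple of $n/2$. Appendix A.3 gives a pool that requires $K^{-1}n\min\{(n/(T\epsilon))^{2/3},n\}$ sensors at horizon $T$. Taking $T$ of order $n$ shows that the exponent in Corollary 4.2 is optimal. We make no such claim for the dependence on $d$.

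**Remark 4.4 (Actuator selection).** Applying the results to $(A',B')$ gives the same bounds for selecting weighted columns of an input matrix $B$ so as to preserve the controllability Gramian.

## 5 Conclusion and Future Directions

We determined the worst-case number of reweighted sensors needed to approximate the infinite-horizon Gramian of a stable system, in terms of its order, its modal overlap and the accuracy. For bounded overlap, this number grows as $n\epsilon^{-2/3}$ until it reaches order $n^2$. The same exponent holds at sufficiently long finite horizons, including for undamped systems with separated frequencies.

Several questions remain. We have no sharp upper bound for horizons below $T_0$, or for systems that mix stable and strongly unstable modes. Our constants are large and the algorithm is slow, so a practical method with the same rate would be useful. Finally, the weights rescale the measurement noise, as in [1], and it would be interesting to know the optimal rate when they are capped.

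## Appendix

For $p>0$, let $\|X\|_p:=(\sum_j\sigma_j(X)^p)^{1/p}$, so that $\|X\|_2=\|X\|_F$. We use two standard inequalities [17]:
$$\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p\quad(p\le1),\qquad \|XY\|_p\le\|X\|_{p_1}\|Y\|_{p_2}\quad\Bigl(\tfrac1p=\tfrac1{p_1}+\tfrac1{p_2}\Bigr). \tag{7}$$
We also use the elementary bounds
$$j\,\sigma_j(X)^p\le\|X\|_p^p\quad(p>0),\qquad \|X\|_p^p\le(\operatorname{rank}X)^{1-p}\|X\|_1^p\quad(p\le1). \tag{8}$$

### A.1 Proof of Proposition 3.1

Write $M(h)=\sum_kh_kM_k$. The hypotheses give
$$I-A^*A=C^*C,\qquad M(h)-A^*M(h)A=C^*\operatorname{diag}(h)C .$$
Let $d\zeta$ be normalized arc length on the unit circle, and put $F(\zeta):=\sum_{t\ge0}\zeta^{-t}CA^t$. Then $\int\|F(\zeta)x\|^2d\zeta=\|x\|^2$.

A *Blaschke product of degree $r$* is a unimodular constant times a product of $r$ functions $b_z$. Equivalently, it is a rational function of degree $r$ with no poles in the closed disc and modulus one on the circle.

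**Lemma A.1 (Filters applied to $A$).**

*(a) If $f$ is bounded and analytic in the open disc, then $\|f(A)x\|^2\le\int|f|^2\|Fx\|^2d\zeta$. In particular, $\|f(A)\|\le\sup|f|$.*

*(b) If $B$ is a Blaschke product of degree $r$, there are matrices $Z_1,\dots,Z_r$ with $\|Z_i\|_F^2\le\mu$ such that, for all $h$,*
$$M(h)-B(A)^*M(h)B(A)=\sum_{i=1}^rZ_i^*\operatorname{diag}(h)Z_i .$$

*Proof.* (a) For $t\ge0$, the coefficient of $\zeta^{-t}$ in $f(\zeta)F(\zeta)x$ is $CA^tf(A)x$. The squared norms of these coefficients sum to $\|f(A)x\|^2$. Apply Bessel's inequality.

(b) Put $E_z:=\sqrt{1-|z|^2}\,(I-\bar zA)^{-1}$. Expanding $(I-\bar zA)^*X(I-\bar zA)-(A-zI)^*X(A-zI)$ shows that, for every matrix $X$,
$$X-b_z(A)^*Xb_z(A)=E_z^*(X-A^*XA)E_z. \tag{9}$$
Take $X=I$ and take traces. The resulting quantity also appears in the similarity theory of contractions [18]. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues, so
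$$\|CE_z\|_F^2=n-\|b_z(A)\|_F^2\le\mu(A).$$
By Cauchy–Schwarz, $|c_kE_zx|^2\le\sum_t|c_kA^tx|^2=x^*M_kx$. Hence also $\|CE_z\|_F^2\le\sum_k\|M_k\|$, and so $\|CE_z\|_F^2\le\mu$.

Now let $z_1,\dots,z_r$ be the zeros of $B$, and let $\pi_i:=b_{z_1}\cdots b_{z_{i-1}}$. Telescoping (9) with $X=M(h)$ gives the identity with $Z_i:=CE_{z_i}\pi_i(A)$. Part (a) gives $\|\pi_i(A)\|\le1$, which proves the norm bound. $\square$

The second lemma divides any frequency distribution into two balanced parts with little leakage.

**Lemma A.2 (Splitting filter).** *Let $\nu$ be a positive absolutely continuous measure on the circle with mass $0<N<\infty$, and let $r\ge5$ be an integer. There are Blaschke products $B_\pm$ of degree at most $r$ with the following properties. The functions $u_0:=(B_++B_-)/2$ and $u_1:=(B_+-B_-)/2$ have no zeros in the open disc, and the numbers $N_i:=\int|u_i|^{1/2}d\nu$ satisfy*
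$$\max\{N_0,N_1\}\le\tfrac78N,\qquad N_0+N_1\le\Bigl(1+\frac{12}r\Bigr)N .$$

*Proof.* Use a Möbius map to replace the disc by the upper half-plane, so that $\nu$ is a nonatomic measure on $\mathbb R$. Choose three points that divide $\mathbb R$ into four intervals of mass $N/4$. By an increasing affine map, send the shorter of the two bounded intervals to $[-1,1]$. Each of the sets $\{|w|\le1\}$ and $\{|w|\ge3\}$ then has mass at least $N/4$.

Let $D$ be the monic polynomial whose zeros are the $r$ roots of $1+w^{2r}$ in the lower half-plane. Then $|D(w)|^2=1+w^{2r}$ on $\mathbb R$. For $\theta\in[1/3,2/3]$, set
$$u_0(w):=\frac1{D(e^{-\theta}w)},\qquad u_1(w):=\frac{\mathrm i\,(e^{-\theta}w)^r}{D(e^{-\theta}w)} .$$
Neither function vanishes in the open upper half-plane. The functions $B_\pm:=u_0\pm u_1$ are rational of degree at most $r$, have no poles in the closed upper half-plane, and have modulus one on $\mathbb R$. They are therefore Blaschke products.

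For real $w\ne0$,
$$|u_0(w)|\le\min\{1,e^{-r(\log|w|-\theta)}\},\qquad |u_1(w)|\le\min\{1,e^{r(\log|w|-\theta)}\}.$$
Thus $|u_0|^{1/2}\le e^{-r/6}\le1/2$ on $\{|w|\ge3\}$, and $|u_1|^{1/2}\le1/2$ on $\{|w|\le1\}$. This proves the first inequality for every $\theta$. Moreover,
$$|u_0(w)|^{1/2}+|u_1(w)|^{1/2}\le1+e^{-r|\log|w|-\theta|/2}.$$
For fixed $w$, the average of the right side over $\theta\in[1/3,2/3]$ is at most $1+12/r$. Hence some $\theta$ satisfies the second inequality. $\square$

*Proof of Proposition 3.1.* By scaling, assume $\|P\|_F=\|Q\|_F=1$. Fix $j\ge1$ and put $L:=j/n$. Define a measure of mass $3n$ on the circle by
$$d\nu:=\bigl(\|F\|_F^2+n\|FP\|_F^2+n\|FQ\|_F^2\bigr)\,d\zeta .$$

**Step 1: A tree of filters.** We attach a rational function $g_v$ to every finite binary word $v$, starting from $g_\emptyset:=1$. Given $g_v$, define
$$N_v:=\int|g_v|^{1/2}d\nu,\qquad e_v:=\min\{N_v/L,\,L/N_v\}^{1/10},\qquad r_v:=\lceil20000/e_v\rceil .$$
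Apply Lemma A.2 to the measure $|g_v|^{1/2}\nu$ with degree $r_v$. Set $g_{v0}:=g_vu_0$ and $g_{v1}:=g_vu_1$. Every $g_v$ is bounded by one and has no zeros in the open disc. It has finitely many zeros on the circle, so $N_v>0$.

We claim that
$$\sum_vN_ve_v\le Kn,\qquad\text{and}\qquad\sum_{|v|=d}N_v\le6n\quad\text{for every depth }d. \tag{10}$$
Let $\varphi(N):=1+x/(1+x)$, where $x=(N/L)^{1/10}$. This function is increasing and takes values in $(1,2)$. At $N=N_v$,
$$\varphi(N_v)-\varphi(\tfrac78N_v)\ge\bigl(1-(\tfrac78)^{1/10}\bigr)\frac{x}{(1+x)^2}\ge\frac{e_v}{400}.$$
Lemma A.2 and the bound $24/r_v\le e_v/800$ now give
$$\sum_{i=0,1}N_{vi}\,\varphi(N_{vi})\le\Bigl(1+\frac{12}{r_v}\Bigr)N_v\Bigl(\varphi(N_v)-\frac{e_v}{400}\Bigr)\le N_v\varphi(N_v)-\frac{N_ve_v}{800}.$$
Sum this over all words of length less than $d$. Since $N_\emptyset\varphi(N_\emptyset)\le6n$, both parts of (10) follow.

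**Step 2: Decomposition of $\mathcal T$.** The function $g_v$ has an analytic fourth root in the disc. Put $H_v:=g_v^{1/4}(A)$, so that $g_v(A)=H_v^4$. Lemma A.1(a), applied column by column, gives
$$\|H_v\|\le1,\qquad\|H_v\|_F^2\le N_v,\qquad\|H_vP\|_F^2\le\frac{N_v}n,\qquad\|H_vQ\|_F^2\le\frac{N_v}n. \tag{11}$$

For the filters at node $v$ and any matrix $X$,
$$\sum_{i=0,1}u_i(A)^*Xu_i(A)=\tfrac12\sum_\pm B_\pm(A)^*XB_\pm(A).$$
By Lemma A.1(b), there is therefore a list $\mathcal Z_v$ of at most $2r_v$ matrices $Z$, each with $\|Z\|_F^2\le\mu$, such that
$$g_v(A)^*M(h)g_v(A)-\sum_{i=0,1}g_{vi}(A)^*M(h)g_{vi}(A)=\sum_{Z\in\mathcal Z_v}(ZH_v^4)^*\operatorname{diag}(h)\,ZH_v^4 .$$
Sum this identity over $|v|<d$. The remainder at depth $d$ tends to zero, because
$$\sum_{|v|=d}\|g_v(A)\|^2\le\sum_{|v|=d}N_v^4\le6n\bigl(3n(7/8)^d\bigr)^3 .$$
Hence $\mathcal T=\sum_v\mathcal T_v$, summed in order of depth, where
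$$\mathcal T_vh:=\sum_{Z\in\mathcal Z_v}(ZH_v^4P)^*\operatorname{diag}(h)\,ZH_v^4Q .$$

**Step 3: One node.** We show that, for $p\in\{2/5,3/5\}$,
$$\|\mathcal T_v\|_p^p\le Kr_v\,(\mu/n)^pN_v^{2-2p}. \tag{12}$$
Fix $Z\in\mathcal Z_v$, drop the subscript $v$, and let $Y:=ZH^3$. By (7) and (11), $\|Y\|_2\le\sqrt\mu$ and $\|Y\|_{1/2}\le\sqrt\mu\,N^{3/2}$. By (8),
$$\sigma_i(Y)\le\sqrt{\mu/i}\;\min\{1,N/i\}^{3/2}. \tag{13}$$
Write $Y=\sum_{a\ge0}Y_a$, where $Y_a$ collects the terms of the singular value decomposition with indices $2^a\le i<2^{a+1}$. The summand of $\mathcal T_v$ belonging to $Z$ is $\sum_{a,b}\mathcal S_{ab}$, where
$$\mathcal S_{ab}h:=(Y_aHP)^*\operatorname{diag}(h)\,Y_bHQ .$$
The matrices $Y_a^*\operatorname{diag}(h)Y_b$ lie in a space of dimension $\operatorname{rank}Y_a\cdot\operatorname{rank}Y_b$, so $\operatorname{rank}\mathcal S_{ab}\le2^{a+b}$.

The image of the $k$-th basis vector under $\mathcal S_{ab}$ is the outer product of the $k$-th rows of $Y_aHP$ and $Y_bHQ$. The trace norm of a linear map is at most the sum of the norms of its columns. Thus, by Cauchy–Schwarz and (11),
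$$\|\mathcal S_{ab}\|_1\le\|Y_aHP\|_F\|Y_bHQ\|_F\le\sigma_{2^a}(Y)\,\sigma_{2^b}(Y)\,N/n .$$
Combining these two bounds with (8) and (13) yields
$$\sum_{a,b}\|\mathcal S_{ab}\|_p^p\le\Bigl(\frac{\mu N}n\Bigr)^p\Bigl(\sum_{a\in\mathbb Z}2^{a(1-3p/2)}\min\{1,N2^{-a}\}^{3p/2}\Bigr)^2 .$$
Because $1/3<p<2/3$, the terms of the inner sum decay geometrically on both sides of $2^a=N$. That sum is therefore at most $KN^{1-3p/2}$. Summing over $Z$ with (7) proves (12).

**Step 4: Summation over the tree.** Divide the nodes into two classes. Use $p=3/5$ for those with $N_v>L$, and $p=2/5$ for those with $N_v\le L$. In both classes, $N_v^{1-2p}=L^{1-2p}e_v^2$. Since $r_v\le K/e_v$, inequality (12) becomes
$$\|\mathcal T_v\|_p^p\le K(\mu/n)^pL^{1-2p}N_ve_v .$$
By (10), the sum of the $\mathcal T_v$ over either class converges absolutely. Call it $\mathcal T^{(p)}$. Using (7), (10) and $nL=j$, we obtain
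$$\|\mathcal T^{(p)}\|_p^p\le K(\mu/n)^pL^{1-2p}n=Kj\,(\mu n/j^2)^p .$$
By (8), $\sigma_j(\mathcal T^{(p)})\le K\mu n/j^2$. Finally,
$$\sigma_{2j}(\mathcal T)\le\sigma_{2j-1}(\mathcal T)\le\sigma_j(\mathcal T^{(2/5)})+\sigma_j(\mathcal T^{(3/5)})\le K\mu n/j^2 .$$
As $j$ was arbitrary, the proposition follows. $\square$

### A.2 Proof of Theorem 3.2

Since $\mu\ge1$, we may take $K$ large enough that $q\ge12$.

**One round.** Suppose that a round begins with $\ell>q$ sensors and with
$$W(s)\succeq W/2,\qquad\sum_ks_k\gamma_k=\sum_k\gamma_k. \tag{14}$$
The matrices (4) sum to $I$. They are the single-sensor Gramians of the system with state matrix $W(s)^{1/2}AW(s)^{-1/2}$ and sensors $\sqrt{s_k}\,c_kW(s)^{-1/2}$. This state matrix has overlap $\mu(A)$. Also $W^{(k)}\preceq\gamma_kW\preceq2\gamma_kW(s)$, so $\sum_k\|M_k\|\le2\sum_k\gamma_k$. Thus Proposition 3.1 applies with the given $\mu$.

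Consider one pass through the loop in step 4. The function minimized in (5) is convex in $u$ and diverges at both ends of its domain. At its minimizer, $\eta^2\operatorname{Tr}(R_+^2+R_-^2)=1$. Hence
$$\|R_\pm\|_F\le1/\eta,\qquad\|R_\pm^{1/2}\|_F^2=\operatorname{Tr}R_\pm\le\sqrt n/\eta .$$
For each sign, apply Proposition 3.1 with $P=R_\pm$, $Q=R_\pm^{1/2}$ and $j=\lceil\ell/8\rceil$. The map $\mathcal T$ is real, so it has norm at most $\sigma_j(\mathcal T)$ on a subspace of $\mathbb R^\ell$ of codimension $j-1<\ell/8$.

More than $\ell/2$ coordinates of $\xi$ lie in $(-1,1)$. Among vectors supported on these coordinates, the two subspace conditions and the three equations (6) leave a space of dimension greater than $\ell/4-3\ge0$. An admissible unit vector therefore exists, and the chosen one satisfies
$$\Omega(h)\le K\Bigl(\frac{\mu n}{\ell^2}\Bigr)^2\frac{\sqrt n}{\eta^3}=\frac{K\sqrt n}{\ell\eta}. \tag{15}$$

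Since $\|M(h)\|\le\max_k|h_k|\le1$ and $\tau\le\eta/2$, the symmetric matrices $X_\pm:=\pm\tau R_\pm^{1/2}M(h)R_\pm^{1/2}$ have norm at most $1/2$. The current $u$ is thus admissible in (5) at $\xi+\tau h$, and
$$(uI\mp M(\xi+\tau h))^{-1}=R_\pm^{1/2}(I-X_\pm)^{-1}R_\pm^{1/2}\preceq R_\pm^{1/2}(I+X_\pm+2X_\pm^2)R_\pm^{1/2}.$$
Take traces and add the two signs. The linear terms cancel by (6), so (15) gives
$$\Psi(\xi+\tau h)-\Psi(\xi)\le2\eta^2\tau^2\Omega(h)\le K\eta\sqrt n\,\tau^2/\ell .$$

Because $h'\xi=0$, each pass increases $\|\xi\|^2$ by $\tau^2$. Hence $\sum\tau^2\le\ell$ over the round. Each pass either has $\tau=\eta/2$ or fixes a new coordinate at $\pm1$. The round therefore ends after at most $4\ell/\eta^2+\ell\le5\ell^4$ passes. Since $\Psi(0)=2\eta\sqrt{2n}$, its final vector satisfies
$$\|M(\xi)\|\le\Psi(\xi)\le K_1\eta\sqrt n=K_1\mu\,(n/\ell)^{3/2} \tag{16}$$
for an absolute constant $K_1$.

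Step 5 sets at least $\ell/4$ weights to zero, and it preserves $\sum_ks_k\gamma_k$ by (6). The new Gramian is $W(s)^{1/2}(I+M(\xi))W(s)^{1/2}$.

**All rounds.** Condition (14) holds initially. Suppose it held at the start of every round so far, and let $\delta_1,\delta_2,\dots$ be the final values of $\|M(\xi)\|$ in those rounds. The corresponding values of $\ell$ all exceed $q$, and each is at most $3/4$ of the previous one. By (16),
$$\sum_i\delta_i\le3K_1\mu\,(n/q)^{3/2}\le\epsilon/2,$$
provided the constant in the theorem is large enough. Consequently $\prod_i(1-\delta_i)\ge1-\epsilon/2$ and $\prod_i(1+\delta_i)\le e^{\epsilon/2}\le1+\epsilon$. The current selection is therefore $\epsilon$-accurate and again satisfies (14). Induction gives the accuracy claim. Summing $5\ell^4$ over the rounds gives $O(m^4)$ passes. $\square$

### A.3 Proofs of Theorem 3.3 and Remark 4.3

**The system.** Let $S$ be the cyclic shift on $\mathbb R^n$, and let $\omega:=e^{2\pi\mathrm i/n}$. Its orthonormal Fourier eigenvectors $f_j$, $j\in\mathbb Z_n$, satisfy $Sf_j=\omega^jf_j$ and $\bar f_j=f_{-j}$. Take
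$$A:=\beta S,\qquad\beta:=\sqrt{1-(\mu-1)/n}\in(0,1).$$

To bound the overlap, fix $z$. The $j$-th term of (2) is a nonincreasing function $\psi\le1$ of the angular distance between $\omega^j$ and $z$. The mean of $\psi$ over $[0,\pi]$ is $(1-|z|^2)(1-\beta^2)/(1-\beta^2|z|^2)\le1-\beta^2$. The $(i+1)$-st smallest of the $n$ angular distances is at least $i\pi/n$. The sum in (2) is therefore at most
$$1+\sum_{i=1}^{n-1}\psi(i\pi/n)\le1+n(1-\beta^2)=\mu .$$

**The pool.** Let $\Lambda:=\min\{(\mu/\epsilon)^{2/3},\epsilon^{-2},n\}$ and $L:=\lfloor10^{-7}\Lambda\rfloor$. The pool consists of two kinds of real rows:

- the *single* sensors $\phi_j:=(f_j+f_{-j})^*$, for $0\le j\le n/2$;
- the *pair* sensors $\phi_i+\phi_j$, for $1\le i<j<n/2$ with $j-i$ odd and at most $L$.

The eigenvalues of $A$ are distinct and each eigenvector is seen by a sensor, so the system is observable.

If $L=0$, there are no pair sensors. Discarding $\phi_j$ then makes $f_j^*W_T(s)f_j=0$, which violates (1). At least $n/2\ge10^{-7}n\Lambda/2$ sensors are needed, as claimed.

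Assume now that $L\ge1$. Since $L\le10^{-7}n$, each of the at least $L/2$ admissible differences occurs in at least $n/4$ pairs. There are thus at least $nL/8$ pair sensors.

**The error.** Put $\Sigma:=\sum_{t<T}\beta^{2t}$. Each sensor sees at most four of the $f_j$, and $\sum_k|c_kf_j|^2\le4L$ for every $j$. Cauchy–Schwarz gives $\|CA^tx\|^2\le16L\beta^{2t}\|x\|^2$, so $\|W_T\|\le16L\Sigma$. An $\epsilon$-accurate selection therefore satisfies
$$\|W_T(s)-W_T\|_F^2\le256\,n\epsilon^2L^2\Sigma^2. \tag{17}$$

The pair sensor $\phi_i+\phi_j$ is the only sensor that sees both $f_i$ and $f_j$. If it is discarded, then whatever the other weights are,
$$\bigl|f_i^*(W_T(s)-W_T)f_j\bigr|=\Bigl|\sum_{t<T}\beta^{2t}\omega^{(j-i)t}\Bigr|\ge\frac{(1-\beta^2)\,\Sigma}{1-\beta^2+2\pi L/n}\ge g\,\Sigma, \tag{18}$$
where $g:=\frac1{14}\min\{1,\mu/L\}$. The last step uses $\mu-1\ge\mu/2$.

By (17) and (18), at most $256\,n\epsilon^2L^2/g^2$ pair sensors are discarded. The choice of $L$ gives
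$$\epsilon^2L/g^2=196\max\{\epsilon^2L,\ \epsilon^2L^3/\mu^2\}\le196\cdot10^{-7}. \tag{19}$$
Hence fewer than $nL/16$ pair sensors are discarded, and at least $nL/16\ge10^{-7}n\Lambda/32$ remain. This proves Theorem 3.3.

For Remark 4.3, repeat the argument with $\beta=1$ and $\Lambda:=\min\{(n/(T\epsilon))^{2/3},n\}$. Now $\Sigma=T$. Since $j-i$ is odd, $\omega^{(j-i)T}=-1$, and the sum in (18) has modulus $2/|1-\omega^{j-i}|\ge n/(\pi L)$. We may take $g:=n/(\pi TL)$. Then $\epsilon^2L/g^2\le\pi^2\cdot10^{-21}$, which is below the bound in (19), and the same count applies. $\square$

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $V(s)$ be the infinite-horizon Gramian of the selection $s$ for the pair $(\alpha A,C)$, and put $V:=V(\mathbf 1)$. We first show that
$$(A')^TVA^T\preceq\alpha^{-2T_0}W_T\qquad\text{for all }T\ge T_0. \tag{20}$$

Let $\lambda_j$ now denote the eigenvalues of $\alpha A$. Put $\rho:=\alpha\rho(A)$ and $\kappa:=(1+\rho)/2$. For a scalar output $y_t=c_k(\alpha A)^tx$, Cramer's rule gives
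$$\hat y(z):=\sum_{t\ge0}y_tz^t=\frac{p(z)}{\prod_j(1-\lambda_jz)},\qquad\deg p<n .$$
Let $B(z):=\prod_j(z-\bar\lambda_j)/(1-\lambda_jz)$. Then $\hat y/B$ is a power series in $1/z$ that converges for $|z|\ge1$. Its mean square on $|z|=1/\kappa$ is at most its mean square on $|z|=1$, where $|B|=1$. Therefore
$$\sum_t\kappa^{-2t}|y_t|^2\le\max_{|z|=1/\kappa}|B(z)|^2\,\sum_t|y_t|^2 .$$
For $|z|=1/\kappa$ and $w:=1/z$, we have $|B(z)|^{-1}=\prod_j|b_w(\lambda_j)|$, and
$$|b_w(\lambda_j)|\ge\frac{\kappa-\rho}{1-\kappa\rho}=\frac1{2+\rho}\ge\frac13 .$$
Since $-\log a\le3(1-a)$ on $[1/9,1]$, definition (2) gives $|B(z)|^2\le e^{3\mu}$. Also $\kappa^{2T_0}\le e^{-(1-\rho)T_0}\le e^{-4\mu}$. It follows that
$$\sum_{t\ge T_0}|y_t|^2\le e^{-\mu}\sum_{t\ge0}|y_t|^2,\qquad\text{and hence}\qquad\sum_{t\ge T_0}|y_t|^2\le\sum_{t<T_0}|y_t|^2 .$$
Summing over the sensors gives $\alpha^{2T_0}(A')^{T_0}VA^{T_0}\preceq W_{T_0}$. Multiply on the left by $(A')^{T-T_0}$ and on the right by $A^{T-T_0}$. The right side becomes the sum of the last $T_0$ terms of $W_T$, which proves (20).

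Next, $C'\operatorname{diag}(s)C=V(s)-\alpha^2A'V(s)A$. For every $s$, this gives
$$W_T(s)=V(s)+(1-\alpha^2)\sum_{t=1}^{T-1}(A')^tV(s)A^t-\alpha^2(A')^TV(s)A^T. \tag{21}$$
Apply Theorem 3.2 to $(\alpha A,C)$ with accuracy $\delta:=\epsilon\alpha^{2T_0}/3$. The resulting selection has the stated size and satisfies $\pm(V(s)-V)\preceq\delta V$. Subtract (21) for $\mathbf 1$ from (21) for $s$, bound each term, and use (21) for $\mathbf 1$ once more. By (20),
$$\pm\bigl(W_T(s)-W_T\bigr)\preceq\delta\bigl(W_T+2\alpha^2(A')^TVA^T\bigr)\preceq\delta\bigl(1+2\alpha^{-2T_0}\bigr)W_T\preceq\epsilon W_T .\qquad\square$$

*Proof of Corollary 4.2.* Take $\alpha:=1-\Delta$. Fix $|z|<1$ and put $a:=1-\alpha|z|\ge\Delta$. Then $(1-|z|^2)(1-\alpha^2)\le4a\Delta$. An eigenvalue $\lambda$ of $A$ at angular distance $\theta\in[0,\pi]$ from $z$ satisfies
$$|1-\alpha\bar z\lambda|^2=a^2+4(1-a)\sin^2(\theta/2)\ge(a^2+\theta^2)/K .$$
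For each $i\ge0$, at most $2d$ eigenvalues have $\theta\in[i\Delta,(i+1)\Delta)$. The sum in (2) for $\alpha A$ is therefore at most
$$Kd\sum_{i\ge0}\frac{a\Delta}{a^2+i^2\Delta^2}\le Kd\Bigl(\frac\Delta a+\frac\pi2\Bigr).$$
Thus $\mu(\alpha A)\le Kd$. It follows that $T_0\le Kd/\Delta$ and $\alpha^{-2T_0}\le e^{4\Delta T_0}\le e^{Kd}$. Theorem 4.1 completes the proof. $\square$
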